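\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\last}{last}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\imp}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}

\title{Propagation Complete Encodings of Weakly Decomposable Circuits,
with Almost Linear Size in the Smooth Decomposable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
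\maketitle

\begin{abstract}
Ku\v{c}era and Savick\'y proved that a smooth decomposable monotone
circuit with propagation complete (PC) encodings in its leaves can be
translated in polynomial time into a single PC encoding. We strengthen
this theorem in two ways. First, weak decomposability suffices, without
smoothness: the inputs of a conjunction may share variables, provided
that each shared variable is used with one polarity. The number of
clauses is at most cubic. In particular, weak DNNFs, which can be
exponentially smaller than DNNFs, have PC encodings of polynomial size.
Second, on smooth decomposable circuits our construction has an almost
linear number of clauses, where the previous bound was quadratic. A
smooth DNNF with $e$ edges has a PC encoding of total length
$O(e\,\alpha(e))$, where $\alpha$ is the inverse Ackermann function.
\end{abstract}

\section{Introduction}

Knowledge compilation~\cite{DM02} translates a propositional theory into
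a language in which the queries of interest are easy. If the compiled
theory is one constraint of a larger SAT instance, it has to be written
in conjunctive normal form (CNF) again, usually with auxiliary variables.
One would then like unit propagation to carry out the inferences which
the compilation made easy. A unit refutation complete (URC)
encoding~\cite{V94} detects every inconsistent partial assignment in this
way. A propagation complete (PC) encoding~\cite{BM12} also derives every
implied literal. Both guarantees include the auxiliary variables, on
which a solver is free to branch.

If propagation is required only on the main variables, a smooth
decomposable negation normal form (DNNF,~\cite{D01}) has an encoding of
linear size~\cite{JBKW08,GS12}. Including the auxiliary variables is
harder. Ab\'io et al.~\cite{AGMES16} constructed PC encodings of decision
diagrams, and Ku\v{c}era and Savick\'y~\cite{KS19} extended the
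construction to smooth DNNFs. In~\cite{KS18}, they treated backdoor
decomposable monotone circuits (BDMCs), in which the leaves are whole CNF
encodings. Their main theorem translates a smooth BDMC with PC leaves
into a PC encoding in polynomial time. The circuit is first modified so
that it can be covered by sets of nodes called separators. If it then has
$n$ main variables, $s$ nodes, $e$ edges, and leaves of total length $r$,
the encoding has $O(ns+e+r)$ clauses. Later, Wang and Yap~\cite{WY22}
studied encodings of binary constraint trees, which are polynomially
equivalent to structured DNNFs~\cite{K23}. We know of no improvement of
the bound for general smooth DNNFs or BDMCs.

Decomposability is more than is needed for tractable consistency
checking. In a weak DNNF (wDNNF), introduced by Akshay et
al.~\cite{ACGKS18}, the inputs of a conjunction may share a variable if
all its occurrences below the conjunction have the same sign. These
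circuits can be exponentially smaller than DNNFs, and smoothing them can
require exponential size~\cite{CM21}. Illner and Ku\v{c}era~\cite{IK24}
placed them in the knowledge compilation map and built a compiler for
them. The consistency of a wDNNF with a partial assignment is decided by
a small monotone circuit, so propagation on the main variables follows
from Bessi\`ere et al.~\cite{BKNW09}. The PC encodings above, however,
depend on both smoothness and decomposability.

Our main result is one construction which improves the theorem
of~\cite{KS18} in scope and in size. It translates every weakly
decomposable circuit with PC leaves into a PC encoding with at most
cubically many clauses (Theorem~\ref{thm:weak}). For smooth decomposable
circuits, it replaces the term $ns$ by $s\log^* s$ plus the total number
of variables of the leaves. Alternatively, the number of clauses is
linear up to an inverse Ackermann factor (Theorem~\ref{thm:size}). No
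cover by separators is assumed.

We take the basic clauses for the gates from~\cite{AGMES16}, the idea of
separators from~\cite{KS19}, and the dual rail treatment of the leaves
from~\cite{KS18}. Two further ideas are needed. To obtain the size bound,
we charge each node to only one variable. The membership of nodes in
separators is then described by linearly many intervals, and all
separators can be summed by a shared circuit for range
queries~\cite{Y82,AS87}. Shih et al.~\cite{SBBA19} used range queries for
a different task, the smoothing of structured circuits. To handle weak
decomposability, we introduce variables for implications $v\to h$, where
$v$ is a node and $h$ is a literal or a gate that may be shared. They
simulate failed literal probing, as in the propagators of~\cite{BKNW09}.
A solver may assign these variables too, and thereby add binary
constraints to the circuit. We identify a set of implications which is
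large enough for probing and for which such assignments do not destroy
propagation completeness.

\section{Definitions and Notation}

A clause is a set of literals and a CNF formula is a set of clauses. The
\emph{length} of a formula is the sum of the sizes of its clauses. The
set of literals on variables $\x$ is $\lit(\x)$. A \emph{partial
assignment} is a set of literals without a complementary pair, and in a
formula it stands for their conjunction.

\begin{definition}[Encoding]
A CNF formula $\varphi(\x,\y)$ is an \emph{encoding} of $f(\x)$ if
$f(\x)\equiv(\exists\y)\,\varphi(\x,\y)$. We call $\x$ the \emph{main}
and $\y$ the \emph{auxiliary} variables.
\end{definition}

A partial assignment $\gamma$ is \emph{closed} in $\varphi$ if every
clause of $\varphi$ contains a literal of $\gamma$ or two unassigned
literals. Thus, if $\gamma$ falsifies all literals of a clause other than
$\lambda$, then $\lambda\in\gamma$. Unit propagation either derives a
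contradiction or stops at a closed assignment, and it leaves a closed
assignment unchanged. The usual definitions~\cite{V94,BM12} are therefore
equivalent to the following.

\begin{definition}[URC and PC encodings]
An encoding $\varphi(\x,\y)$ is \emph{URC} if $\varphi\land\gamma$ is
satisfiable for every closed $\gamma\subseteq\lit(\x\cup\y)$. It is
\emph{PC} if $\varphi\land\gamma\land\lambda$ is satisfiable for every
such $\gamma$ and every $\lambda\in\lit(\x\cup\y)$ with
$\neg\lambda\notin\gamma$.
\end{definition}

We write $\alpha$ for the inverse Ackermann function and $\log^*$ for the
iterated logarithm. Both are taken to be at least $1$.

\section{Weakly Decomposable Circuits and the Main Result}

A \emph{circuit} $D$ on $\x=(x_1,\dots,x_n)$ is a directed acyclic graph
in which every node is reachable from a root. Its inner nodes are
$\land$-nodes and $\lor$-nodes with one or more children. Each leaf $v$
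carries an encoding $\varphi_v(\x_v,\y_v)$ of a function $f_v$, where
$\x_v\subseteq\x$ and the variables $\y_v$ are private to $v$. An inner
node computes the conjunction or disjunction of its children, and $D$
\emph{represents} the function computed by the root. For any node $u$,
let $\var(u)$ be the union of the sets $\x_v$ over the leaves reachable
from $u$.

We assume that every variable of $\x$ belongs to some $\x_v$ and that no
$\x_v$ is empty. A leaf without main variables is a constant, and
propagating constants preserves the structural properties defined below.
We also assume that no $\varphi_v$ contains the empty clause, which can
be replaced by two complementary unit clauses.

Each leaf $v$ is further labeled with a \emph{polarity set}
$L(v)\subseteq\lit(\x_v)$, subject to the following condition. If
$l\in\lit(\x_v)$ and $\neg l\notin L(v)$, then $f_v$ is monotone in $l$,
that is, a model of $f_v$ remains a model when $l$ is made true. Two
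choices which are always admissible are $\lit(\x_v)$ and the set of main
literals occurring in $\varphi_v$. For an inner node $u$, the set $L(u)$
is the union of the polarity sets of its children.

\begin{definition}[Weak BDMC]
A circuit is \emph{weakly decomposable} if no $\land$-node has distinct
children $u,u'$ with $l\in L(u)$ and $\neg l\in L(u')$ for some literal
$l$. Such a circuit whose leaves are PC encodings is a \emph{PC-wBDMC}.
\end{definition}

If $L(v)=\lit(\x_v)$ for all leaves, the condition says that the children
of each $\land$-node have disjoint sets of variables. This is
\emph{decomposability}, and the circuits are the \emph{PC-BDMCs}
of~\cite{KS18}. We always use these polarity sets for a PC-BDMC. If every
leaf is a literal $l$ with polarity set $\{l\}$, we obtain the wDNNFs.

Throughout the paper, $s$ and $e$ are the numbers of nodes and edges of
the given circuit, $m=\sum_v|\x_v\cup\y_v|$ with the sum over its leaves,
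$r$ is the total length of the formulas $\varphi_v$, and $N=e+m$. Note
that $s,n\le N$.

\begin{theorem}\label{thm:weak}
Given a PC-wBDMC representing $f(\x)$, one can construct in polynomial
time a PC encoding of $f(\x)$ with $O(N^2)$ variables and $O(N^3+r)$
clauses.
\end{theorem}

For a decomposable circuit, the size depends on the \emph{defect}
\[
 d=\sum_{(u,v)}|\var(u)\setminus\var(v)|,
\]
where the sum is over the edges leaving $\lor$-nodes $u$. The circuit is
\emph{smooth} if $d=0$.

\begin{theorem}\label{thm:size}
Given a PC-BDMC with defect $d$ representing $f(\x)$, let
\[
 \Lambda=\min\{(N+d)\,\alpha(s),\;N+d+s\log^* s\}.
\]
One can construct in polynomial time a PC encoding of $f(\x)$ with
$O(\Lambda)$ variables and $O(\Lambda+r)$ clauses. If the clauses in the
leaves have at most $w$ literals, its length is $O(\Lambda+wr)$. In
particular, a smooth DNNF with $e\ge1$ edges has a PC encoding of length
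$O(e\,\alpha(e))$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:enc}. We use variables for
edges, so for circuits with $e$ much larger than $ns$ the bound $O(ns+m)$
of~\cite{KS18} on the number of variables can be smaller than ours.

\section{Relations to Other Target Compilation Languages}

A PC encoding is a circuit with a single leaf. By Theorem~\ref{thm:weak},
PC-wBDMCs, PC-BDMCs, and PC encodings can thus be translated into each
other in polynomial time. They consequently support the same polynomial
time queries and transformations, which are listed in~\cite{KS18}. We can
also compare them with wDNNFs.

\begin{corollary}
PC encodings are strictly more succinct than wDNNFs: every wDNNF has a PC
encoding of polynomial size, and the converse fails.
\end{corollary}
\begin{proof}
The first part is a case of Theorem~\ref{thm:weak}. For the second, take
monotone 2-CNF formulas $\theta(\x)$ which require DNNFs of exponential
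size~\cite{BCMS14}, and let
\[
 \theta'=\theta\land\bigwedge_i(x_i\lor x_i')\land(\neg x_i\lor\neg x_i').
\]
This formula is PC. A closed assignment assigns $x_i$ and $x_i'$
together, and after one more such pair is fixed, we can set all remaining
$x_i$ to $1$.

A term subcircuit of a wDNNF is obtained by following all children of
conjunctions and one child of each disjunction. In a wDNNF without
constants, its leaves form a consistent term which implies the function.
No two models of $\theta'$ differ in just one variable, so for $\theta'$
each such term contains all variables. By de Colnet and
Mengel~\cite[Proposition~3 and Lemma~5]{CM21}, a wDNNF whose term
subcircuits all have the same variables has an equivalent DNNF of
polynomial size. Forgetting the variables $x_i'$ does not enlarge a
DNNF~\cite{D01}. Polynomial size wDNNFs for $\theta'$ would therefore
give polynomial size DNNFs for $\theta$.
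\end{proof}

\section{Selections and Separators}

Fix a weakly decomposable circuit $D$. In this section we describe its
structure and construct the part of the encoding which controls the
choices at disjunctions.

\subsection{Selections}

A node $v$ is \emph{mixed} if $L(v)$ contains a complementary pair. We
subdivide every edge leaving a mixed $\lor$-node by a new $\land$-node
with one child, called a \emph{link}. We also add a new root $\rho$, an
$\land$-node whose only child is the old root. From now on, $D$ denotes
the modified circuit. It has $O(e+1)$ nodes and edges.

The root $\rho$, the links, and the mixed nodes are \emph{upper}. All
other nodes are \emph{lower}. Parents of upper nodes are upper, so
children of lower nodes are lower. The children of an upper $\lor$-node
are links and have no other parent.

Choose one child of each upper $\lor$-node. Call an edge \emph{usable} if
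it leads to a chosen child or leaves an $\land$-node. The set $T$ of
upper nodes reachable from $\rho$ by usable edges is a \emph{selection}.
In a BDMC, selections correspond to the minimal satisfying subtrees
of~\cite{KS18}.

A \emph{target} is a lower node or a literal from $\lit(\x)$. For a
literal $l$, put $L(l)=\{l\}$ and say that a node $v$ \emph{reaches} $l$
if $l\in L(v)$. Reaching a node has its usual meaning, and every node
reaches itself. If $v$ reaches a target $h$, then $L(h)\subseteq L(v)$.
We divide the nodes reaching $h$ into two sets,
\begin{align*}
 Q_h&=\{v\mid v\text{ reaches }h\text{ and }\neg l\in L(v)
        \text{ for some }l\in L(h)\},\\
 P_h&=\{v\mid v\text{ reaches }h\}\setminus Q_h.
\end{align*}
All nodes of $Q_h$ are mixed, and all parents of a node of $Q_h$ are in
$Q_h$.

If $\rho\notin Q_h$, then $Q_h$ is empty and we define the
\emph{frontier} of $h$ as $F_h=\{\rho\}$. Otherwise, $F_h$ consists of
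the leaves in $Q_h$ and of the links outside $Q_h$ whose parent is in
$Q_h$. In both cases the nodes of $F_h$ are upper and their parents are
in $Q_h$. For a literal $l$ we have $Q_l=Q_{\neg l}$ and
$F_l=F_{\neg l}$.

\begin{lemma}\label{lem:struct}
Let $h$ be a target, $g$ a lower node, and $T$ a selection.
\begin{itemize}
\item[(a)] An $\land$-node in $Q_h$ has exactly one child which reaches
$h$, and this child is in $Q_h$.
\item[(b)] The set $T\cap(Q_h\cup F_h)$ forms a path starting at $\rho$.
Its last node, denoted $\last_h(T)$, is the only node of $T\cap F_h$.
\item[(c)] $T$ meets $P_h$ if and only if $\last_h(T)\in P_h$.
\item[(d)] The node $g$ and all its parents are in $P_g$. If $g\in P_h$,
then $P_g\subseteq P_h$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Some child $u$ has $\neg l\in L(u)$ for a literal $l\in L(h)$. Every
child reaching $h$ has $l$ in its polarity set, so it equals $u$ by weak
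decomposability. At least one child reaches $h$, because the node itself
is mixed and hence differs from $h$.

If $\rho\notin Q_h$, then (b) and (c) are immediate. Assume
$\rho\in Q_h$.

(b) Every inner node of $Q_h$ has exactly one usable edge into
$Q_h\cup F_h$. For a $\lor$-node it is the edge to the chosen link. For
an $\land$-node it is given by (a), since its children are not links. The
nodes of $F_h$ have no edges into $Q_h\cup F_h$. Finally, a path from
$\rho$ to a node of $Q_h\cup F_h$ has all its earlier nodes in $Q_h$.
These facts give (b).

(c) Take a path of usable edges from $\rho$ to a node of $T\cap P_h$. All
its nodes reach $h$. The first one outside $Q_h$ is thus in $P_h$, and by
(a) its predecessor is a $\lor$-node. It is therefore a link in $F_h$ and
equals $\last_h(T)$. The converse is clear.

(d) Since $g$ is not mixed, $g\in P_g$. A parent of $g$ in $Q_g$ cannot
be an $\land$-node by (a), and it cannot be a $\lor$-node because $g$ is
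not a link. If $g\in P_h$ and $v\in P_g$, then $v$ reaches $h$, and
$L(v)$ contains no complement of a literal of $L(g)\supseteq L(h)$. Hence
$v\in P_h$.
\end{proof}

\subsection{Separators}

A \emph{separator} is a set of upper nodes which meets every selection in
exactly one node. Put $q=e+\sum_{i=1}^n|F_{x_i}|$. We first cover the
upper nodes by separators which have a short joint description.

\begin{lemma}\label{lem:intervals}
There are separators $S_1,\dots,S_M$, where $M\le 2s+1$, which cover all
upper nodes and have the following property. Each set
$\{j\mid u\in S_j\}$ is a disjoint union of intervals, and the total
number of these intervals over all upper nodes $u$ is $O(q)$.
\end{lemma}
\begin{proof}
Let $K_i=Q_{x_i}\cup F_{x_i}$. Every mixed node is in some $K_i$, the
root is in all of them, and a link is in $K_i$ exactly when its parent
is. For an upper node $u$, let $\key(u)$ be the least $i$ with
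$u\in K_i$. The parents of a node of $K_i$ are in $K_i$, so keys do not
decrease along edges between upper nodes. A link has the key of its
parent.

Sort the upper nodes other than links by key, breaking ties by a
topological order with parents first. Give each of them its own position.
Immediately after each $\lor$-node, insert one more position shared by
all its links. This defines $\pos(u)\in\{1,\dots,M\}$ with $M\le2s+1$ and
$\pos(\rho)=1$. Positions strictly increase along edges between upper
nodes. The positions of the nodes with key $i$ form an interval $B_i$,
possibly empty.

For $u\in F_{x_i}$, put $\nxt_i(u)=M+1$. Any other $u\in K_i$ is an
$\land$-node with exactly one child in $K_i$, or a $\lor$-node all of
whose links are in $K_i$. Let $\nxt_i(u)$ be the position of that child
or of those links. Define
\[
 I_i(u)=\{j\in B_i\mid \pos(u)\le j<\nxt_i(u)\},
\]
and for $j\in B_i$ let $S_j=\{u\in K_i\mid j\in I_i(u)\}$. For any
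selection $T$, Lemma~\ref{lem:struct}(b) shows that the intervals
$I_i(u)$ with $u\in T\cap K_i$ partition $B_i$. Hence every $S_j$ is a
separator. Every upper node $u$ belongs to $S_{\pos(u)}$.

It remains to count the pairs $(u,i)$ with $I_i(u)\ne\emptyset$. There
are $O(q)$ pairs with $i=\key(u)$ or $u\in F_{x_i}$. For any other such
pair, $u$ has a child $v\in K_i$ with $\pos(v)=\nxt_i(u)>\min B_i$. The
inequality gives $\key(v)\ge i$, and $v\in K_i$ gives $\key(v)\le i$. The
pair is thus determined by the edge $(u,v)$, and there are $O(q)$ edges.
\end{proof}

Listing the members of all these separators could take quadratic space.
We shall sum them by a shared circuit, whose gates become variables of
the encoding. To keep control of these variables, we provide each gate
with a complement.

Consider circuits with one input for each upper node, evaluated on the
characteristic vectors of selections. Inputs count as gates. In an
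\emph{addition circuit} every other gate computes the integer sum of its
arguments, and in an \emph{OR-circuit} it computes their disjunction. A
gate with an empty list of arguments computes $0$. An OR-circuit is
\emph{complemented} if each gate $z$ has an associated gate $z^*$ whose
value is $1-z$ on every selection.

\begin{lemma}\label{lem:compl}
Suppose that an addition circuit has $t$ wires, every gate has a path to
an output, and every output is a sum gate with value $1$ on every
selection. Then there is a complemented OR-circuit with the same inputs
and $O(t)$ gates and wires.
\end{lemma}
\begin{proof}
On a selection, the value of a gate is at most the value of an output. It
is thus $0$ or $1$, and we can replace sums by disjunctions. Pair each
output with a new gate computing $0$.

Process the original gates from the outputs towards the inputs. When we
come to $z=z_1+\dots+z_k$, the gate $z^*$ is already available, and on
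every selection exactly one of $z^*,z_1,\dots,z_k$ is $1$. Put $p_0=z^*$
and add gates
\[
 p_i=p_{i-1}\lor z_i,\qquad p'_k=0,\qquad p'_{i-1}=z_i\lor p'_i,\qquad
 \bar z_i=p_{i-1}\lor p'_i\qquad(1\le i\le k).
\]
The gates $p_i$ and $p'_i$ have opposite values for $0\le i\le k$, and so
do $z_i$ and $\bar z_i$. Thus $O(k+1)$ new gates and wires provide
complements for all $z_i$ and for all the new gates.
\end{proof}

\begin{proposition}\label{prop:sigma}
One can construct in polynomial time a CNF formula $\sigma$ of length
$O(\min\{q\,\alpha(s),\,q+s\log^*s\})$, whose variables include the upper
nodes, with the following properties. For every selection $T$ there is a
model $\sigma_T$ of $\sigma$ whose true upper nodes are exactly those in
$T$. For every literal $\lambda$ on the variables of $\sigma$ there is a
set $A(\lambda)$ of upper nodes such that
\begin{itemize}
\item[(i)] for every selection $T$, the model $\sigma_T$ satisfies
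$\lambda$ if and only if $T$ meets $A(\lambda)$;
\item[(ii)] for every $\gamma$ closed in $\sigma$, we have
$\neg\lambda\in\gamma$ if and only if $\neg u\in\gamma$ for all
$u\in A(\lambda)$.
\end{itemize}
\end{proposition}
\begin{proof}
We use the following result of Alon and Schieber~\cite[Section~2.1]{AS87}.
A sequence of $M$ elements of a semigroup can be preprocessed with $p$
multiplications so that the product of any interval is a product of at
most $k$ stored elements. One can take $p=O(M)$ and $k=O(\alpha(M))$, or
$p=O(M\log^*M)$ and $k=4$. The preprocessing takes time $O(M+p)$ and a
query takes time $O(k)$.

Apply this to the free semigroup on $1,\dots,M$. We obtain a family
$\mathcal J$ of at most $M+p$ intervals which contains all singletons.
Every other member of $\mathcal J$ is the disjoint union of two specified
members, its \emph{parts}. Every interval is the disjoint union of at
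most $k$ members.

Create a sum gate $z_J$ for each $J\in\mathcal J$. If $J$ has parts $J'$
and $J''$, make $z_J$ an argument of $z_{J'}$ and of $z_{J''}$. Split
each interval of a node $u$ from Lemma~\ref{lem:intervals} into at most
$k$ members of $\mathcal J$, and make $u$ an argument of the
corresponding gates. There is exactly one path from $z_J$ to $z_{\{j\}}$
if $j\in J$, and none otherwise. Hence
\[
 z_{\{j\}}=\sum_{u\in S_j}u,
\]
which is $1$ on every selection. With the gates $z_{\{j\}}$ as outputs,
the circuit satisfies the assumptions of Lemma~\ref{lem:compl}. It has
$O(p+kq)$ wires, which is within the claimed bound since $s\le q$.

Take the resulting complemented OR-circuit and introduce a variable for
each gate. For $z=z_1\lor\dots\lor z_t$, the formula $\sigma$ contains
the clauses $z_i\to z$ and $z\to z_1\lor\dots\lor z_t$. For every gate
$z$, including the inputs, it contains $z\lor z^*$ and
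$\neg z\lor\neg z^*$. Let $\sigma_T$ be the evaluation of the circuit on
$T$. Let $A(z)$ be the set of inputs with a path to $z$, and let
$A(\neg z)=A(z^*)$. Property (i) is clear. For $\lambda=z$, property (ii)
follows by induction over the circuit. For $\lambda=\neg z$, it then
follows because a closed $\gamma$ contains $z$ exactly when it contains
$\neg z^*$.
\end{proof}

\section{PC Encoding of a PC-wBDMC}\label{sec:enc}

Assume now that the leaves of $D$ are PC encodings and that $D$
represents $f(\x)$.

\subsection{Encoding}

Besides $\x$ and the variables of $\sigma$, the encoding has the
following variables.
\begin{itemize}
\item A variable for each lower node. Every node is now a variable, and
every target is a literal of the encoding.
\item A variable $c_{v,l}$ for each leaf $v$ and each
$l\in\lit(\x_v\cup\y_v)$. It says that $v$ is used and that $l$ holds in
the model chosen for $\varphi_v$.
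\item A variable $\imp vh$ for each target $h$ and each $v\in P_h$. It
stands for the implication $v\to h$.
\end{itemize}
For $v\notin P_h$ we introduce no new variable, and use $\imp vh$ as an
abbreviation for an existing literal:
\begin{equation}\label{eq:abbr}
 \imp vh=
 \begin{cases}
  \neg c_{v,\neg h}&\text{if $v$ is a leaf in $Q_h$,}\\
  \neg v&\text{otherwise.}
 \end{cases}
\end{equation}
In the first case $h$ is a literal of $L(v)$, since a mixed leaf reaches
no lower node.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
group & clauses & condition\\
\midrule
N1 & $v\to u_1\lor\dots\lor u_k$ & $v=u_1\lor\dots\lor u_k$\\
N2 & $v\to u$ & $u$ is a child of an $\land$-node $v$\\
N3 & $v\to u_1\lor\dots\lor u_k$
   & $v\ne\rho$ is upper, with parents $u_1,\dots,u_k$\\
N4 & $g\to\bigvee_{u\in F_g\cap P_g}u$ & $g$ is lower\\
N5 & $\neg g\lor\neg u$ & $g$ is lower, $u\in F_g\setminus P_g$\\
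R  & $\rho$ & \\
S  & the clauses of $\sigma$ & \\
\midrule
E1 & $c_{v,l}\to v$,\quad $\neg c_{v,l}\lor\neg c_{v,\neg l}$,
   & $v$ is a leaf, $l\in\lit(\x_v\cup\y_v)$\\
   & $v\to c_{v,l}\lor c_{v,\neg l}$ & \\
E2 & $c_{v,\neg l}\to\bigvee_{l'\in C\setminus\{l\}}c_{v,l'}$
   & $v$ is a leaf, $l\in C\in\varphi_v$\\
E3 & $c_{v,l}\to l$ & $v$ is a leaf, $l\in L(v)$\\
\midrule
I1 & $\neg v\to\imp vh$,\quad $h\to\imp vh$, & $v\in P_h$\\
   & $\imp vh\land v\to h$ & \\
I2 & $\imp gg$ & $g$ is lower\\
I3 & $\neg c_{v,\neg l}\to\imp vl$
   & $l\in\lit(\x)$, $v$ is a leaf in $P_l$\\
I4 & $\bigwedge_{j=1}^k\imp{u_j}h\to\imp vh$
   & $v\in P_h$, $v\to\bigvee_{j=1}^k u_j$ is in N1--N4\\
I5 & $\imp vg\land\imp gh\to\imp vh$
   & $g$ is lower, $v\in P_g$, $g\in P_h$\\
I6 & $\bigwedge_{v\in F_h}\imp vh\to h$ & \\
\bottomrule
\end{tabular}
\caption{The encoding $\E$. The symbol $h$ ranges over all targets.}
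\label{tab:enc}
\end{table}

Let $\E$ consist of the clauses in Table~\ref{tab:enc}. Groups N1--N3
come from~\cite{AGMES16}. Groups E1 and E2 are the extended implicational
dual rail encoding of~\cite{KS18}, with $c_{v,l}$ being the negation of
the meta-variable for $\neg l$. For a smooth BDMC, groups E3 and I6
reduce to the clauses which connect the leaves to the main variables in
that paper.

\begin{theorem}\label{thm:main}
If $D$ is a PC-wBDMC representing $f(\x)$, then $\E$ is a PC encoding of
$f(\x)$.
\end{theorem}

This follows from Propositions~\ref{prop:correct} and~\ref{prop:pc}
below. We first derive the size bounds.

\begin{proof}[Proof of Theorems~\ref{thm:weak} and~\ref{thm:size}]
The sets $P_h$, $Q_h$, $F_h$, and hence $\E$, are computable in
polynomial time. There are $O(N)$ nodes, edges, and targets. Thus
$q=O(N^2)$, the formula $\sigma$ has length $O(N^2)$, and $\E$ has
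$O(N^2)$ variables. Group E2 has at most $r$ clauses, group I5 has
$O(N^3)$, and the others have $O(N^2)$. This gives
Theorem~\ref{thm:weak}.

In a PC-BDMC, all polarity sets are nonempty and closed under negation.
There are no lower nodes and all sets $P_h$ are empty, so N4, N5, and
I1--I5 disappear. The frontier $F_{x_i}$ consists of the leaves $v$ with
$x_i\in\x_v$ and of the links on the original edges $(u,v)$ with
$x_i\in\var(u)\setminus\var(v)$. Hence $\sum_i|F_{x_i}|\le m+d$ and
$q\le N+d$, so $\sigma$ has length $O(\Lambda)$. Group E2 has at most $r$
clauses with at most $w$ literals each. The remaining groups have total
length $O(N+d)$. For a smooth DNNF we have $d=0$, $w=1$, and $m=r\le e+1$.
This gives Theorem~\ref{thm:size}.
\end{proof}

\subsection{Correctness of the encoding}

A \emph{configuration} consists of an assignment $\va$ to $\x$, a
selection $T$, a set $W$ of lower nodes, and a model $\vb_v$ of
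$\varphi_v$ for each leaf $v\in T\cup W$. The nodes of $T\cup W$ are
called \emph{active}. We require the following.
\begin{itemize}
\item[(C1)] All children of an active $\land$-node are active, and some
child of an active $\lor$-node is active.
\item[(C2)] $T$ meets $P_g$ for every $g\in W$.
\item[(C3)] If $v$ is an active leaf and $l\in L(v)$ is true in $\vb_v$,
then $l$ is true in $\va$.
\end{itemize}
A configuration determines an assignment to all variables of $\E$. It
extends $\va$ and $\sigma_T$, and a node is true exactly when it is
active. The variable $c_{v,l}$ is true exactly when $v$ is active and
$\vb_v$ satisfies $l$. Each variable $\imp vh$ has the value of $v\to h$.
We identify the configuration with this assignment.

\begin{lemma}\label{lem:config}
Every configuration is a model of $\E$.
\end{lemma}
\begin{proof}
Groups N1 and N2 hold by (C1). Groups N3, R, and S hold because $T$ is a
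selection. For $g\in W$, the only active node of $F_g$ is $\last_g(T)$,
and it lies in $P_g$ by (C2) and Lemma~\ref{lem:struct}(c). This gives N4
and N5. Groups E1 and E2 hold by the definition of the values $c_{v,l}$,
and E3 holds by (C3). Groups I1, I2, and I5 are valid statements about
implications.

If $v$ is an active leaf, $l\in L(v)$, and $c_{v,\neg l}$ is false, then
$l$ is true by (C3). This gives I3. It also shows that $\imp vh$ implies
$v\to h$ in both cases of~\eqref{eq:abbr}. Hence I4 follows from N1--N4,
and I6 holds because $\last_h(T)$ is an active node of $F_h$.
\end{proof}

\begin{proposition}\label{prop:correct}
The formula $\E$ is an encoding of $f(\x)$.
\end{proposition}
\begin{proof}
Consider a model of $\E$ with main part $\va$, and a leaf $v$ which is
true in it. By E1 the variables $c_{v,l}$ describe an assignment $\vb_v$,
and by E2 this assignment satisfies $\varphi_v$. If $l\in\lit(\x_v)$ is
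true in $\va$ and false in $\vb_v$, then $\neg l\notin L(v)$ by E3, so
$f_v$ is monotone in $l$. Therefore $f_v(\va)=1$. By N1 and N2, every
true node evaluates to $1$ on $\va$, and R gives $f(\va)=1$.

Conversely, let $f(\va)=1$. Choose a child of every $\lor$-node, taking
one which evaluates to $1$ whenever possible. Declare active the nodes
reachable from $\rho$ along the chosen edges and the edges leaving
$\land$-nodes. All of them evaluate to $1$, and the upper ones form a
selection $T$. For every active leaf choose $\vb_v$ agreeing with $\va$
on $\x_v$. Then (C1) and (C3) hold.

Let $g$ be an active lower node. On a path of active nodes from $\rho$ to
$g$, let $g'$ be the first lower node and $u\in T$ its predecessor. The
node $g'$ reaches $g$ and is not mixed, so $g'\in P_g$. By
Lemma~\ref{lem:struct}(d), $u\in P_{g'}\subseteq P_g$. This proves (C2),
and Lemma~\ref{lem:config} gives a model of $\E$ extending $\va$.
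\end{proof}

\subsection{Propagation Completeness}

Fix a partial assignment $\gamma$ closed in $\E$. The main task is to
extend $\gamma$ to a configuration in which a given target $h\notin\gamma$
is false. To cover the case in which nothing has to be falsified, we also
allow $h=\bot$. No node reaches $\bot$, the sets $P_\bot$, $Q_\bot$,
$F_\bot$ are empty, and $\imp v\bot=\neg v$.

A node $v$ is \emph{live} if $\neg v\notin\gamma$, and it is
\emph{$h$-free} if $\imp vh\notin\gamma$. The closedness of $\gamma$ has
three consequences.
\begin{itemize}
\item[(F1)] An $h$-free node is live, by I1, E1, and~\eqref{eq:abbr}. A
live node is $h$-free if it is neither in $P_h$ nor a leaf in $Q_h$.
\item[(F2)] Let $v\to u_1\lor\dots\lor u_k$ be in N1--N4. If $v$ is live,
then some $u_j$ is live. If $v\in P_h$ is $h$-free, then some $u_j$ is
$h$-free, by I4.
\item[(F3)] Let $v\notin Q_h$ be $h$-free. If $v$ is an $\land$-node, all
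its children are $h$-free. If $v$ is a $\lor$-node, some child is
$h$-free.
\end{itemize}
For $v\in P_h$, (F3) is a case of (F2). Otherwise neither $v$ nor its
children reach $h$, and it follows from (F1) and the first part of (F2).

\begin{lemma}\label{lem:select}
Let $v$ be an upper $h$-free node, where $h=\bot$ or $v\in P_h\cup F_h$.
Then $v$ belongs to a selection all of whose nodes are $h$-free.
\end{lemma}
\begin{proof}
We build a path $\pi$ of $h$-free nodes from $\rho$ to $v$, going upwards
from $v$. Note that for $h\ne\bot$ all proper ancestors of $v$ reach $h$.
Let $u\ne\rho$ be the current node. If $u\in P_h$, then (F2) for N3 gives
an $h$-free parent. Otherwise (F2) gives a live parent. In this case
$h=\bot$ or $u\in Q_h\cup F_h$, so the parent is an inner node outside
$P_h$. It is $h$-free by (F1).

At each $\lor$-node of $\pi$ other than $v$, choose its successor on
$\pi$. At every other upper $\lor$-node which is $h$-free and outside
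$Q_h$, choose an $h$-free child by (F3). Make the remaining choices
arbitrarily. The resulting selection $T$ contains $\pi$.

We show by induction along usable edges that each node of $T$ is $h$-free
and lies on $\pi$ or outside $Q_h$. This holds for $\rho$. Suppose it
holds for $u$, and let $(u,u')$ be a usable edge. If $u\notin Q_h$, then
$u'\notin Q_h$, and $u'$ is $h$-free by (F3) or by our choices. If
$u\in Q_h$, then $u$ is on $\pi$. Also $u\ne v$, because $v$ can be in
$Q_h$ only if it is a leaf. If $u$ is a $\lor$-node, then $u'$ is on
$\pi$. If $u$ is an $\land$-node, its successor on $\pi$ is not a link
and therefore reaches $h$. By Lemma~\ref{lem:struct}(a), the other
children do not reach $h$. They are live by (F2), so they are $h$-free
and outside $Q_h$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $h\notin\gamma$ be a target or $\bot$, let $T$ be a selection of
$h$-free nodes, and let
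\[
 W=\{g\mid g\text{ is lower and $h$-free, and $T$ meets }P_g\}.
\]
There is a configuration with these sets $T$ and $W$ which satisfies
$\gamma$ and falsifies $h$. If $h=\bot$, it can moreover be chosen to
satisfy any one given variable $c_{v,l}$ such that $v$ is active and
$\neg c_{v,l}\notin\gamma$.
\end{lemma}
\begin{proof}
All active nodes are $h$-free and hence live. By
Lemma~\ref{lem:struct}(d), for every target $h'$,
\begin{equation}\label{eq:meet}
 \text{if $P_{h'}$ contains an active node, then $T$ meets $P_{h'}$.}
\end{equation}

\emph{The nodes.} Condition (C2) holds by definition. Since $T$ is a
selection, (C1) needs to be checked only for lower children. Let $g$ be a
lower child of an active node $u$. Then $u\in P_g$ by
Lemma~\ref{lem:struct}(d), so by~\eqref{eq:meet} the node $g$ is active
as soon as it is $h$-free. If $u\notin Q_h$, we apply (F3), noting that a
$\lor$-node with a lower child has only lower children. If $u\in Q_h$,
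then $u$ is an $\land$-node, and $g$ does not reach $h$ by
Lemma~\ref{lem:struct}(a). Then $g$ is live by (F2) and $h$-free by (F1).

\emph{The leaves.} For an active leaf $v$, let
\[
 \beta_v=\{l\in\lit(\x_v\cup\y_v)\mid\neg c_{v,\neg l}\in\gamma\}.
\]
As $v$ is live, E1 shows that $\beta_v$ has no complementary pair. If
$\beta_v$ falsifies $C\setminus\{l\}$ for some $l\in C\in\varphi_v$, then
E2 gives $l\in\beta_v$. Thus $\beta_v$ is closed in $\varphi_v$. Since
$\varphi_v$ is PC, it has a model $\vb_v$ extending $\beta_v$, and we may
prescribe in it any one literal $l$ with $\neg c_{v,l}\notin\gamma$.

If $h$ is a literal of $L(v)$, we prescribe $\neg h$. This is allowed
because $v$ is $h$-free, by I3 if $v\in P_h$ and by~\eqref{eq:abbr} if
$v\in Q_h$. If $h=\bot$, we use this freedom to satisfy the last
assertion of the lemma.

\emph{The main variables.} Call $l\in\lit(\x)$ \emph{requested} if $T$
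meets $P_l$, or if $l$ is true in $\vb_v$ for an active leaf $v\in Q_l$.
Let $t=\last_l(T)=\last_{\neg l}(T)$. By Lemma~\ref{lem:struct}(b) and
(c), in the first case $l\in L(t)$ and $\neg l\notin L(t)$. In the second
case $t=v$, both literals are in $L(t)$, and $\vb_t$ satisfies $l$.
Consequently, $l$ and $\neg l$ are never both requested.

To define $\va$, first satisfy the main literals in $\gamma$. If $h$ is a
main literal, satisfy also $\neg h$, which is possible as
$h\notin\gamma$. Then satisfy all requested literals on the variables
which are still unassigned, and set the rest arbitrarily. It follows that
\begin{equation}\label{eq:req}
 \text{a requested literal $l$ is true in $\va$ unless
 $\neg l\in\gamma$ or $l=h$.}
\end{equation}
To verify (C3), let $v$ be an active leaf and let $l\in L(v)$ be true in
$\vb_v$. Then $l$ is requested, by~\eqref{eq:meet} if $v\in P_l$ and by
definition if $v\in Q_l$. We have $l\ne h$ by the choice of $\vb_v$.
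Since $\neg l\notin\beta_v$, we have $\neg c_{v,l}\notin\gamma$, and E3
gives $\neg l\notin\gamma$. Hence $l$ is true by~\eqref{eq:req}.

We have obtained a configuration. It falsifies $h$, because a main
literal $h$ is false in $\va$ and a lower node $h$ is not $h$-free by I2.

\emph{Agreement with $\gamma$.} The main literals of $\gamma$ are
satisfied by construction. If $\mu\in\gamma$ is a literal on a variable
of $\sigma$, then no node of $A(\neg\mu)$ is live, by
Proposition~\ref{prop:sigma}(ii). Thus $T$ avoids $A(\neg\mu)$, and
$\sigma_T$ satisfies $\mu$. This covers the upper nodes.

Let $g$ be lower. If $\neg g\in\gamma$, then $g$ is not live and hence
not active. Suppose $g\in\gamma$. Then $g$ is $h$-free. For $g\in P_h$
this follows from I1 and $h\notin\gamma$, and otherwise from (F1). By N5,
no node of $F_g\setminus P_g$ is live. So $\last_g(T)\in P_g$ and
$g\in W$.

If $\neg c_{v,l}\in\gamma$, then $v$ is inactive or $\neg l\in\beta_v$,
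so $c_{v,l}$ is false. If $c_{v,l}\in\gamma$, then E1 puts $v$ and
$\neg c_{v,\neg l}$ into $\gamma$. Hence $v$ is active and
$l\in\beta_v$, so $c_{v,l}$ is true.

Finally, consider a variable $\imp u{h'}$ with $u\in P_{h'}$. If its
negation is in $\gamma$, then I1 puts $u$ and $\neg h'$ into $\gamma$,
and both were shown to be satisfied. Suppose $\imp u{h'}\in\gamma$ and
$u$ is active. We have to show that $h'$ is true. As $u$ is live, I1
gives $\neg h'\notin\gamma$. As $u$ is $h$-free, $h'\ne h$.
By~\eqref{eq:meet}, $T$ meets $P_{h'}$. If $h'$ is a main literal, it is
true by~\eqref{eq:req}. If $h'$ is a lower node, it remains to see that
it is $h$-free. For $h'\notin P_h$ this follows from (F1). For
$h'\in P_h$, the assumption $\imp{h'}h\in\gamma$ would give
$\imp uh\in\gamma$ by I5, although $u$ is $h$-free.
\end{proof}

\begin{proposition}\label{prop:pc}
The formula $\E$ is propagation complete.
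\end{proposition}
\begin{proof}
We begin with an observation. Suppose that $h\notin\gamma$, that $v$ is
$h$-free, and that $h=\bot$ or $v\in P_h$. Then the selection in
Lemma~\ref{lem:extend} can be chosen so that $v$ is active. For an upper
node this is Lemma~\ref{lem:select}. For a lower node, (F2) applied to N4
gives an $h$-free upper node $u\in F_v\cap P_v$. If $h\ne\bot$, then
$u\in P_h$ by Lemma~\ref{lem:struct}(d). Lemma~\ref{lem:select} gives a
selection of $h$-free nodes through $u$, and then $v\in W$.

Let $\lambda$ be a literal with $\neg\lambda\notin\gamma$. By
Lemma~\ref{lem:config}, it suffices to find a configuration which
satisfies $\gamma$ and $\lambda$.
\begin{enumerate}
\item Let $\lambda$ be a node $v$ or a variable $c_{v,l}$. Then $v$ is
live, in the second case by E1. Apply the observation and
Lemma~\ref{lem:extend} with $h=\bot$.

\item Let $\lambda$ be a literal on a variable of $\sigma$. This includes
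the negations of upper nodes. By Proposition~\ref{prop:sigma}(ii), some
node of $A(\lambda)$ is live. Case~1 gives a configuration in which this
node is active, and it satisfies $\lambda$ by
Proposition~\ref{prop:sigma}(i).

\item Let $\lambda=\neg h$ for a target $h$. This includes all main
literals and the negations of lower nodes. Since $h\notin\gamma$, group
I6 shows that some node of $F_h$ is $h$-free. Apply
Lemmas~\ref{lem:select} and~\ref{lem:extend}.

\item Let $\lambda=\neg\imp vh$ with $v\in P_h$. Then $v$ is $h$-free,
and $h\notin\gamma$ by I1. The observation and Lemma~\ref{lem:extend}
give a configuration in which $v$ is true and $h$ is false.

\item Let $\lambda=\imp vh$ with $v\in P_h$, or $\lambda=\neg c_{v,l}$.
In a configuration, $\lambda$ is equivalent to a disjunction
$\mu_1\lor\mu_2$, namely $\neg v\lor h$ or $\neg v\lor c_{v,\neg l}$,
respectively. The clause $\neg\lambda\lor\mu_1\lor\mu_2$ belongs to I1 or
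E1, so $\neg\mu_i\notin\gamma$ for some $i$. One of the first three cases
gives a configuration satisfying $\gamma$ and $\mu_i$, and hence
$\lambda$.
\end{enumerate}
These cases cover all literals on the variables of $\E$.
\end{proof}

The propagation completeness of the leaves was used only to choose the
models $\vb_v$ in Lemma~\ref{lem:extend}. When $h=\bot$ and no literal is
prescribed, URC leaves suffice for this step. Applying
Lemmas~\ref{lem:select} and~\ref{lem:extend} to the live node $\rho$
therefore gives the following.

\begin{corollary}
Theorems~\ref{thm:weak} and~\ref{thm:size} remain true if PC is replaced
by URC both for the leaves and for the resulting encoding.
\end{corollary}

\section{Conclusion and Further Research}

The translation of circuits with PC leaves into PC encodings
from~\cite{KS18} extends to all weakly decomposable circuits. As a
consequence, PC encodings are strictly more succinct than wDNNFs, and the
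output of a wDNNF compiler can be passed to a SAT solver with complete
propagation on all variables at polynomial cost. For smooth DNNFs,
propagation completeness costs at most an inverse Ackermann factor over
the linear bound known for propagation on the main variables.

We have not proved that either size bound is optimal. It would be
interesting to know whether every smooth DNNF has a PC encoding of linear
length. In the weakly decomposable case, the cubic term comes only from
the transitivity clauses I5, which are the natural place to look for
savings. We also do not settle whether URC leaves suffice for a PC
encoding of polynomial size. By the last corollary, this is equivalent to
asking whether PC encodings are as succinct as URC encodings.

\end{document}
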